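# A Converse of the Majorant Principle and the Maximal Order of Newton-Type Methods under the Kantorovich Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider iterative methods without memory that are built from values of an operator and its first derivative by a fixed list of linear combinations, products and inversions. We prove that such a method converges in every real Banach space under the Kantorovich condition $L\eta\le1/2$ only if its iterates are majorized by those it produces for Kantorovich's quadratic polynomial. We then find the maximal order of the methods with this convergence property. With $m$ evaluations of the operator and $d$ of its derivative per iteration, it is the largest product $(m_1+1)\cdots(m_d+1)$ over nonnegative integers with $m_1+\dots+m_d=m$. Newton's method with frozen derivatives attains it. Every faster method of the class fails either for the critical quadratic polynomial on $(-1,1)$, or for a $C^\infty$ system with $L\eta<1/2$ in a finite-dimensional normed space.

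## 1. Introduction

We are concerned with the equation

$$G(x)=0,\tag{1}$$

where $G:\Omega\subset X\to Y$ is continuously Fréchet differentiable, $X$ and $Y$ are real Banach spaces, and $\Omega$ is open and convex. Let $\eta$ bound the first Newton correction at $x_0$, and let $L$ be a Lipschitz constant of $G'(x_0)^{-1}G'$. By Kantorovich's theorem [1–3], Newton's method converges if $L\eta\le1/2$ and $\Omega$ contains the ball of radius $1/L$ about $x_0$. For $L\eta>1/2$ there may be no solution. The same criterion suffices for the methods of Traub and Shamanskii, which keep each derivative for several steps [4–7].

Many multi-step methods reach a higher order with the same number of evaluations [8–12]. One is the fifth-order method of Cordero, Hueso, Martínez and Torregrosa [12]:

$$
\begin{aligned}
y_k&=x_k-G'(x_k)^{-1}G(x_k),\\
z_k&=x_k-2\,[G'(x_k)+G'(y_k)]^{-1}G(x_k),\\
x_{k+1}&=z_k-G'(y_k)^{-1}G(z_k).
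\end{aligned}\tag{2}
$$

Its order is obtained from Taylor expansions involving derivatives that do not occur in (2). C. I. Argyros, I. K. Argyros, Shakhno and Yarmola [13] used a majorizing sequence to prove its semi-local convergence from Lipschitz conditions on $G'$ alone. When their two Lipschitz constants are equal, their criterion is more restrictive than Kantorovich's. Such losses are common for high-order methods. Are they caused by the technique of majorization? And how fast can a method be if it is to keep Kantorovich's criterion?

We study these questions for all methods without memory that are built from values of $G$ and $G'$ by fixed linear combinations, products and inversions (Definition 1). Such a method has the *Kantorovich property* if it is well defined and converges to the Kantorovich solution under the above conditions in every real Banach space. We prove the following.

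- **Majorization is necessary** (Theorem 1). A method with the Kantorovich property satisfies $L\|x_k-x_0\|\le t_k$ and $L\|x_k-x_*\|\le t_*-t_k$, where $t_k\to t_*$ are its own iterates for Kantorovich's polynomial. A single violation of these bounds, however small, implies that the method fails on some problem.
- **Extra smoothness cannot be the source of its order** (Corollary 2). Such a method attains its full order at a simple zero as soon as $G'$ is Lipschitz continuous.
- **There is an exact order barrier** (Theorem 2). With $m$ evaluations of $G$ and $d$ of $G'$ per iteration, the maximal order of such a method is

$$P(m,d)=\max\Big\{\prod_{i=1}^d(m_i+1):\ m_i\in\{0,1,2,\dots\},\ \sum_{i=1}^d m_i=m\Big\}\le 2^m.\tag{3}$$

The classical theory [1–3,6,7] uses majorization as a sufficient condition, and Gragg and Tapia [14] gave optimal error bounds for Newton's method. We know of no earlier proof that convergence alone forces majorization. The order barriers of Kung–Traub type [15], recently proved by Colbrook [16] and Castro Marín [17], concern local convergence only. For systems they give the bound $2^{m+d-1}$ [17], which the methods in [8–12] respect. The bound (3) is much lower: for $m=d=2$ it is $4$ instead of $8$. The closest analogue that we know is in the numerical solution of differential equations, where stability in arbitrary norms can force contractivity and contractivity limits the order [18,19]. In Section 4 we use the familiar device of revealing one new coordinate per evaluation [20].

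Section 2 defines the methods and studies perturbations of their scalar sequence. Section 3 proves the converse of the majorant principle, and Section 4 proves the order barrier. Section 5 applies the results to Method (2) and other known methods.

## 2. Majorizing Sequence

Open and closed balls are denoted by $U(x,r)$ and $U[x,r]$.

**Definition 1.** A *Newton-type method* is a finite list of instructions, the same for all $X$, $Y$, $G$ and current points $x$. First $G'(x)$ is evaluated and inverted. Then, starting from $0\in X$ and $I\in L(X)$, each instruction forms a new vector or operator from available vectors $v$ and operators $B,C$ in one of the following ways:

- a linear combination of vectors, or of operators, with fixed real coefficients;
- $Bv$, $BC$ or $B^{-1}$;
- $G'(x)^{-1}G(x+v)$ or $G'(x)^{-1}G'(x+v)$.

The next iterate is $x+v$, where $v$ is the last vector formed.

Method (2) is of this kind. With $s=G'(x)^{-1}G(x)$, $B=G'(x)^{-1}G'(x-s)$ and $v=-2(I+B)^{-1}s$, its next iterate is $x+v-B^{-1}G'(x)^{-1}G(x+v)$.

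The evaluation points are called *nodes*. There is one node for each evaluation, so a node is either a $G$-node or a $G'$-node, and different nodes may lie at the same point. We number the nodes $\xi_0,\xi_1,\dots$ consecutively through all iterations, so that every iterate $x_k$ is a node. This sequence is the *run*. It is *defined* up to $\xi_n$ if the earlier nodes lie in $\Omega$ and the inverses needed to compute $\xi_n$ exist.

Three properties follow by induction on the instructions.

**(P1)** If $A$ is an affine isomorphism and $C$ a linear one, the run for $CG\circ A$ from $A^{-1}x_0$ has nodes $A^{-1}\xi_i$.

**(P2)** Suppose that the run for $G$ is defined, and consider $(x,t)\mapsto(G(x),H(x,t))$ with $t,H\in\mathbb R^n$. As long as its run is defined, its operators are block triangular and the first components of its nodes are the $\xi_i$. If each $H_j$ depends only on $x$ and the $j$th coordinate of $t$, the run is obtained by juxtaposing those for $(G,H_j)$, and it is defined if they are. Similarly, the run for a product of maps consists of the runs for the factors.

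**(P3)** A node depends only on $x_0$ and the values of $G$ and $G'$ at earlier nodes. A finite part of a run remains defined, and varies continuously, under small changes of $x_0$ and $C^1$-small changes of $G$ near the nodes.

For $0<h\le1/2$, put

$$f_h(t)=t-h-\tfrac12t^2,\qquad t_*=1-\sqrt{1-2h}.\tag{4}$$

Let $t_k$ be the iterates and $\tau_i$ the nodes of the run for $f_h$ from $0$. In the rest of this section $h=1/2$, and we write $f(t)=f_{1/2}(t)=-(1-t)^2/2$. We assume the following scalar condition.

**(S)** The first iteration for $f$ is defined, its nodes are less than $1$, and $0<t_1<1$.

Put $c=1-t_1$. Let $\Sigma\subset(0,\infty)$ be the finite set of values $1-\tau_i$ in the first iteration. By (P1) and homogeneity, the whole run for $f$ is defined, $1-t_k=c^k$, and the iteration from $t_k$ has $1-\tau_i\in c^k\Sigma$.

Consequently, if a perturbation multiplies $1-t_k$ by some factor, later iterations never remove that factor. We show that such a perturbation can always be made.

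Give $Z=X\times\mathbb R$ the norm $\max\{\|x\|,|t|\}$; the case $X=\{0\}$ is allowed. Let $\mathcal S$ consist of the functions $\beta:Z\to\mathbb R$ that are $C^\infty$ functions of finitely many continuous linear functionals and satisfy

$$\beta(0)=0,\qquad\beta'(0)=0,\qquad|\beta|:=\sup_z\|\beta''(z)\|<\infty.$$

For a weakly open set $W\not\ni0$, let $\mathcal S_W$ be the subspace of functions vanishing outside $W$.

A *cut-off* is a compactly supported $C^\infty$ function on a finite-dimensional quotient of $Z$. We always take the quotient large enough that it separates the finitely many points at hand and the functions at hand factor through it. For finitely many points of $W$, there is a cut-off that equals $1$ near them and is supported in $W$.

Let $G$ have a defined run from $0$, and put

$$G_\beta(x,t)=\big(G(x),\,f(t)+\beta(x,t)\big).\tag{5}$$

For small $\beta\in\mathcal S$, the run from the origin is defined up to any prescribed node. Its nodes are $z_i(\beta)=(\xi_i,\tau_i(\beta))$. We write $z_i=z_i(0)=(\xi_i,\tau_i)$.

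**Lemma 1.** *Let $z_a$ be an iterate, and let $b>a$ and $z_b\ne z_a$. Assume that either $z_b$ belongs to the iteration from $z_a$ and $n=b$, or $z_b$ is the next iterate and $n\ge b$. Let $W\not\ni0$ be weakly open and contain $z_a,\dots,z_{b-1}$. Then, for every sufficiently small $\beta_0\in\mathcal S$, the function $\tau_n(\beta)$ is not constant on any neighborhood of $\beta_0$ in $\beta_0+\mathcal S_W$.*

**Proof.** By (P2), only the last components of the vectors and the last rows of the operators depend on $\beta$. They vary smoothly along finite-dimensional families of $\beta$.

If $z_e$ is an iterate and $e\le j\le n$, write $\tau_j(\beta)=T_{ej}(\tau_e(\beta),\beta)$, where $T_{ej}(t,\beta)$ is obtained by restarting the run at $(\xi_e,t)$. For $\beta=0$, homogeneity gives $\partial_tT_{ej}=(1-\tau_j)/(1-\tau_e)>0$. For all small $\beta$, therefore, $\partial_tT_{ej}\neq0$ along the run, and the assumptions on $z_a,\dots,z_b$ hold for the perturbed nodes.

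Suppose that $\tau_n$ is constant on a small open neighborhood of $\beta_0$. In it, choose a function for which the number of pairs $i<j\le n$ with $z_i(\beta)\ne z_j(\beta)$ is largest. On a small ball $\mathcal N\subset\beta_0+\mathcal S_W$ about this function, these pairs remain distinct. By maximality, all other pairs coincide throughout $\mathcal N$.

We claim that every iterate $z_e(\beta)$ with $e\le n$ is constant on $\mathcal N$. Fix $\beta\in\mathcal N$, and denote the derivative in a direction $\gamma\in\mathcal S_W$ by a dot. This derivative is linear in $\gamma$ and depends only on $\gamma$ near the nodes. Using cut-offs, we may assume that $\gamma$ vanishes near all of $z_0(\beta),\dots,z_n(\beta)$ except those lying at one point $z$.

If no node before the $e$th lies at $z$, then $\dot\tau_e=0$. Otherwise, let $i<e$ be the first index with $z_i(\beta)=z$. Then $\dot\tau_i=0$ by (P3). Let $j$ be the first index in $[e,n]$ with $z_j(\beta)=z$, or let $j=n$ if there is none. In the first case $\tau_j=\tau_i$ on $\mathcal N$, and in the second $\tau_j$ is constant. Since $\gamma$ vanishes near the nodes numbered $e,\dots,j-1$, both cases give

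$$0=\dot\tau_j=\partial_tT_{ej}\,\dot\tau_e .$$

Thus $\dot\tau_e=0$, and the claim follows. In particular, $z_a(\beta)$ and $z_b(\beta)$ have constant values $\bar z_a\ne\bar z_b$ on $\mathcal N$.

Choose $\lambda\in Z^*$ with $\lambda(\bar z_b-\bar z_a)\ne0$, and put

$$A_s(z)=z+s\,\lambda(z-\bar z_a)\,(0,1).$$

Let $\chi$ be a cut-off supported in $W$ and equal to $1$ near $z_a(\beta),\dots,z_{b-1}(\beta)$. With $H=f+\beta$, the function

$$\beta_s=\beta+\chi\,(H\circ A_s-H)$$

lies in $\mathcal N$ for small $s$. Near these nodes, $G_{\beta_s}=G_\beta\circ A_s$, and $A_s$ fixes $\bar z_a$. By (P1) and (P3), $z_b(\beta_s)=A_s^{-1}\bar z_b$. This differs from $\bar z_b$ for small $s\neq0$, a contradiction. $\square$

Lemma 1 does not control the sign of the change. A complex variable provides this control. We regard $\mathbb R\times\mathbb C$ as a real space with the norm $\max\{|u|,|\zeta|\}$.

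**Lemma 2.** *Let $0<\varepsilon<1$ and $\Gamma=\{(u,\zeta)\in\mathbb R\times\mathbb C:|\zeta-u|<\varepsilon u\}$. There exist $\theta\in(0,1)$ and a complex-valued $C^\infty$ function $\omega$, compactly supported in $\Gamma$ and satisfying $\|\omega''\|\le\varepsilon$, with the following property. For every large $N$, the first $2N$ iterations for*

$$(u,\zeta)\mapsto\big(\tfrac12u^2,\ \tfrac12\zeta^2+\omega(u,\zeta)\big)$$

*from $(c^{-N},c^{-N})$ are defined, have their nodes in $\Gamma$, and end at $(c^N,\theta c^N)$.*

**Proof.** For $u^2/2$, the iteration from $c^k$ has its nodes in $c^k\Sigma$. The set $\bigcup_{k\in\mathbb Z}c^k\Sigma$ is discrete in $(0,\infty)$. Choose $\chi\in C_c^\infty(0,\infty)$ equal to $1$ on an open neighborhood $W$ of $\Sigma$ and equal to $0$ near every other point of this set. Fix $N_0\ge1$ such that $c^k\Sigma$ misses the support of $\chi$ for $|k|\ge N_0$.

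Apply Lemma 1 with $X=\{0\}$, $\beta_0=0$ and $t=1-c^{N_0}u$ to the iteration from $u=1$. It gives an arbitrarily small smooth $\beta$, vanishing outside $W$, such that $2N_0$ iterations for $u^2/2+\beta(u)$ from $c^{-N_0}$ do not end at $c^{N_0}$.

Approximate $\beta$ in $C^1$ on the support of $\chi$ by a polynomial $\pi$. By (P3), the same conclusion holds for $u^2/2+\chi\pi$. We may assume that each node stays in a neighborhood of its unperturbed position on which $\chi$ is constant.

For $s\in\mathbb C$, carry out these $2N_0$ iterations formally. Use $\zeta^2/2+s\pi(\zeta)$ for the evaluations whose unperturbed nodes lie in $\Sigma$, and $\zeta^2/2$ for the others. Every quantity computed is a rational function of $s$, and the computation is defined at $s=0$ and $s=1$. Its result is $\Theta(s)c^{N_0}$, where $\Theta(0)=1\ne\Theta(1)$. By the open mapping theorem, there are arbitrarily small complex $s$ for which $\theta=\Theta(s)$ lies in $(0,1)$.

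Take a smooth $\chi_1$, compactly supported in $\{|\zeta-1|<\varepsilon\}$ and equal to $1$ near $1$, and put

$$\omega(u,\zeta)=s\,\chi(u)\,\chi_1(\zeta/u)\,\pi(\zeta).$$

For small $s$, near each node the map is the product of $u^2/2$ and the holomorphic function used in the formal computation. Its run therefore reproduces that computation. For $N>N_0$, the additional iterations do not meet the support of $\omega$, and homogeneity gives the result. $\square$

## 3. Semi-Local Convergence

We use Kantorovich's hypotheses, with $L,\eta>0$.

**Hypothesis 1.** *$G'(x_0)^{-1}\in L(Y,X)$ and $\|G'(x_0)^{-1}G(x_0)\|\le\eta$.*

**Hypothesis 2.** *$\|G'(x_0)^{-1}(G'(w)-G'(v))\|\le L\|w-v\|$ for all $v,w\in\Omega$.*

**Hypothesis 3.** *$h=L\eta\le1/2$ and $U(x_0,1/L)\subset\Omega$.*

By (P1), we may assume that $Y=X$, $x_0=0$, $G'(0)=I$ and $L=1$. We then call $G$ an *$h$-problem*. It extends continuously to $U[0,1]$, where it has exactly one zero $x_*$, and $\|x_*\|\le t_*$ [3, Theorem 1].

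A problem is *smooth* if $X=\Omega=\mathbb R^n$, with some norm, and $G\in C^\infty$. A method *solves* a problem if its run is defined and $x_k\to x_*$. It has the *Kantorovich property* if it solves every $h$-problem with $h\le1/2$.

Condition (S) is necessary for this property. Indeed, if the method solves $f$ on $(-1,1)$, then its nodes are less than $1$ and $1-t_k=(1-t_1)^k\to0$.

A node $\xi_i$ of an $h$-problem is *majorized* if

$$\|\xi_i\|\le\tau_i\qquad\text{and}\qquad\|\xi_i-x_*\|\le t_*-\tau_i,\tag{6}$$

where $\tau_i$ and $t_*$ belong to $f_h$. Equivalently, $(\xi_i,\tau_i)$ lies in

$$D=\{(x,t)\in Z:\ \|x\|\le t,\ \|x-x_*\|\le t_*-t\}.$$

This set contains $0$ and $(x_*,t_*)$.

*Shrinking* a $1/2$-problem $G=I-\Phi$ means replacing $\Phi$ by $(1-\varepsilon)\Phi$ with $\varepsilon>0$ small. The result is an $h$-problem for some $h<1/2$, and it is still a $1/2$-problem.

Its zero tends to $x_*$ as $\varepsilon\to0$. To see this, note that $\|\Phi'(x)\|\le\|x\|$. The Picard iterates from $0$ therefore have steps bounded by those of the sequence $s_0=0$, $s_{n+1}=(1+s_n^2)/2$, which increases to $1$. They converge uniformly in $\varepsilon$, and each is continuous in $\varepsilon$. By (P3), shrinking thus preserves any finite number of violations of (6), taken with $h=1/2$.

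Call $\beta\in\mathcal S$ a *brake* if

$$\beta''(z)[(a,1),(b,1)]\ge0\qquad\text{for all }z\in Z,\ \|a\|\le1,\ \|b\|\le1.\tag{7}$$

The unit ball of $Z$ is the convex hull of the vectors $\pm(a,1)$ with $\|a\|\le1$. Hence, **if $\beta$ is a brake and $|\beta|\le2$, then $t^2/2-\beta$ has a $1$-Lipschitz derivative.** In that case $G_\beta$ is a $1/2$-problem whenever $G$ is.

**Lemma 3.** *Given finitely many points outside $D$, there exist a weakly open set $W$ containing them and a brake $K$ such that:*

*(i) some neighborhood of $D$ is disjoint from $W$, and $K$ vanishes on it;*

*(ii) for each $\mu>0$, the function $\mu K+\beta$ is a brake for all sufficiently small $\beta\in\mathcal S_W$.*

**Proof.** Let $(\xi,\tau)\notin D$. By the Hahn–Banach theorem, there is $\phi\in X^*$ with $\|\phi\|<1$ such that $\phi(\xi)>\tau$ or $\phi(x_*-\xi)>t_*-\tau$. Put $\ell(x,t)=t-\phi(x)$. Then $\ell$ maps $D$ into $[0,\ell(x_*,t_*)]$, whereas $\ell(\xi,\tau)$ lies outside this interval.

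Choose a smooth $g$ that vanishes near this interval, with $0\le g''\le1$ and $g''=1$ on an open interval $J\ni\ell(\xi,\tau)$. Then $g\circ\ell$ is a brake. On $\ell^{-1}(J)$, the left side of (7) for $g\circ\ell$ is at least $(1-\|\phi\|)^2$. Let $K$ be the sum of these functions over the given points, and let $W$ be the union of the sets $\ell^{-1}(J)$. $\square$

We can now prove the converse of the majorant principle.

**Theorem 1.** *Let a Newton-type method satisfy (S). Let $\mathcal C$ be either the class of all problems or the class of smooth problems. Assume that the method solves every $h$-problem in $\mathcal C$ with $h<1/2$. Then, for every $h$-problem in $\mathcal C$ with $h\le1/2$, each iterate that is defined satisfies*

$$\|x_k\|\le t_k,\qquad\|x_k-x_*\|\le t_*-t_k.\tag{8}$$

**Proof.** Suppose that (8) fails for some problem and some $k$. We first use this violation to put two copies of the scalar run slightly out of step. We then enlarge the discrepancy until the method breaks down. Every problem to which we apply the assumption belongs to $\mathcal C$.

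*Step 1: Reduction to $h=1/2$.* On $X\times\mathbb R^2$, with the norm $\max\{\|x\|,|t|\}+|r|$, consider

$$(x,t,r)\mapsto\big(G(x),\ f_h(t),\ f(t+r)-f_h(t)\big).$$

The last component is $r-(\tfrac12-h)-tr-\tfrac12r^2$. At the origin the value has norm $1/2$ and the derivative is $I$.

Let the two summands of the norm be $A,R$ for an increment of the argument, and $A',R'$ for a test vector. The increment of the derivative, applied to the test vector, has norm at most

$$AA'+AR'+RA'+RR'=(A+R)(A'+R').\tag{9}$$

Thus we have a $1/2$-problem, with zero $(x_*,t_*,1-t_*)$.

By (P1) and (P2), its $k$th iterate is defined and has first components $x_k,t_k$. The sum of the distances from this iterate to the origin and to the zero is at least

$$\max\{\|x_k\|,t_k\}+\max\{\|x_k-x_*\|,t_*-t_k\}+1-t_*>1.$$

It is therefore not majorized. Shrink this problem and call it $G$ again. From now on, $\tau_i$, $D$ and majorization refer to $h=1/2$. The method solves $G$ by assumption.

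*Step 2: A whole iteration can be made to violate (6).* Let $x_k=\xi_a$. Suppose that $\xi_a,\dots,\xi_{b-1}$ are not majorized, while the next node $\xi_b$ of this iteration is. Then $z_a,\dots,z_{b-1}\notin D$ and $z_b\ne z_a$.

Apply Lemma 3 to $z_a,\dots,z_{b-1}$, and then Lemma 1 with $n=b$ and $\beta_0=\mu K$ for small $\mu$. We obtain a brake $\beta$ that vanishes near $D$ and satisfies $|\beta|\le2$ and $\tau_b(\beta)\ne\tau_b$.

The $1/2$-problem $G_\beta$ has the zero $(x_*,1)$. Its $b$th node violates the first inequality in (6) if $\tau_b(\beta)>\tau_b$, and the second if $\tau_b(\beta)<\tau_b$. The earlier violations persist by (P2). Shrink $G_\beta$ and repeat. After finitely many repetitions we have a problem $G$, solved by the method, for which no node of the iteration from $x_k$ is majorized.

*Step 3: Two scalar runs can be put out of step.* For the present problem $\|x_*\|<1$, so $G'(x_*)$ is invertible. In the iteration from $x_*$ all vectors vanish. All operators are the same multiples of $I$ as for the linear problem $t-1/4$, which the method solves. This iteration is therefore defined. Since the iterates tend to $x_*$, so do all the nodes, by (P3).

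Apply Lemma 3 to the points $z_i$ of the iteration from $x_k$. There is $\delta>0$ such that $K$ and all functions in $\mathcal S_W$ vanish on $U((x_*,1),\delta)$. Choose an iterate $\xi_n$ after $x_k$ such that

$$\|\xi_i-x_*\|<\delta,\qquad1-\tau_i<\delta/2\qquad(i\ge n).\tag{10}$$

Lemma 1 gives an arbitrarily small brake $\beta$, vanishing on that ball, with $\tau_n(\beta)\ne\tau_n$. We require that $|\beta|\le1/2$, that $\tau_i(\beta)<1$ for $i\le n$, and that $1-\tau_n(\beta)<2(1-\tau_n)$.

Label the two functions $\beta$ and $0$ as $\beta_1,\beta_2$, and choose $\alpha\in(0,1)$, so that

$$0<1-\tau_n(\beta_1)<\alpha\,(1-\tau_n(\beta_2)).\tag{11}$$

*Step 4: An iterate can be driven out of the unit ball.* Give $X\times\mathbb R^3$ the maximum norm and coordinates $(x,s,s_+,s_-)$. Put $u=1-s$, $u_\pm=1-s_\pm$ and $q(y)=\frac12\max\{y,0\}^2$. Consider the map $(G,H,H_+,H_-)$, where

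$$
\begin{aligned}
H&=f(s)+\beta_2(x,s),\\
H_\pm&=f(s_\pm)+\beta_1(x,s_\pm)+\tfrac18(u_+-u_-)^2+\mu\,q(\alpha u-u_\pm).
\end{aligned}\tag{12}
$$

The term $(u_+-u_-)^2$ and its derivative vanish where $s_+=s_-$. For $\mu=0$, the nodes up to the $n$th are therefore $(\xi_i,\tau_i(\beta_2),\tau_i(\beta_1),\tau_i(\beta_1))$, by (P2) and (P3).

Fix a small $\mu\in(0,1/18]$. The run is still defined up to the $n$th node, and $s_+=s_-$ along it by symmetry and (P1). By (11), at the $n$th node we have $0<u_+=u_-<\alpha u$.

Introduce the open cone $C=\{-u<u_\pm<\alpha u\}$ in the variables $(u,u_+,u_-)$, and put

$$v=\tfrac12(u_++u_-),\quad r=\tfrac12(u_+-u_-),\quad\nu=\sqrt{\mu(1-\mu)},\quad\zeta=(1-\mu)v+\mu\alpha u+\mathrm i\nu r.$$

Suppose that $(u,u_+,u_-)\in C$, $u<\delta$ and $\|x-x_*\|<\delta$. Then $\beta_1$ and $\beta_2$ vanish, and

$$-H=\tfrac12u^2,\qquad-H_\pm=\tfrac12\big[v^2-\mu(\alpha u-v)^2-\mu r^2\big]\pm r\operatorname{Re}\zeta.$$

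Since $(1-\mu)[v^2-\mu(\alpha u-v)^2]=(\operatorname{Re}\zeta)^2-\mu\alpha^2u^2$, we obtain

$$-\tfrac{1-\mu}{2}(H_++H_-)-\mu\alpha^2H-\tfrac{\mathrm i\nu}{2}(H_+-H_-)=\tfrac12\zeta^2.\tag{13}$$

In this region the map is thus affinely equivalent to $(G(x),u^2/2,\zeta^2/2)$.

At the $n$th node, $(u,\zeta)=(U_0,\rho_0U_0)$ with $U_0=1-\tau_n(\beta_2)$ and $0<\rho_0<\alpha$. The compact segment $u=1$, $\zeta\in[0,\rho_0]$ lies in $C$. Hence, for small $\varepsilon$, the cone $C$ contains all the cones $\{|\zeta-\rho u|<\varepsilon u\}$ with $0\le\rho\le\rho_0$.

Take $\theta$ and $\omega$ from Lemma 2, and choose $J$ with $\theta^J\rho_0<\mu\alpha$. For $0\le j<J$, put

$$\rho_j=\theta^j\rho_0,\qquad\lambda_j=c^{(2j+1)N}U_0,\qquad\omega_j(u,\zeta)=\rho_j^2\lambda_j^2\,\omega\Big(\frac{u}{\lambda_j},\frac{\zeta}{\rho_j\lambda_j}\Big).$$

Each $\omega_j$ has compact support in $C$, and $\|\omega_j''\|\le\varepsilon$. On its support, $u/\lambda_j$ lies in a compact subset of $(0,\infty)$ independent of $N$. With $\bar\omega=\sum_j\omega_j$, replace $H_\pm$ by

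$$H_\pm-\frac{\operatorname{Re}\bar\omega}{1-\mu}\mp\frac{\operatorname{Im}\bar\omega}{\nu}.\tag{14}$$

This adds $\bar\omega$ to the right side of (13).

Divide the next $2NJ$ iterations into $J$ consecutive stages of length $2N$. The $u$-coordinates of the nodes do not depend on $H_\pm$. They are positive before the $n$th node, and equal $U_0(1-\tau_i)/(1-\tau_n)<\delta$ for $i\ge n$. For large $N$, the supports of the $\omega_j$ are therefore disjoint, and that of $\omega_j$ contains no node outside stage $j$.

By (10), (P1)–(P3) and Lemma 2, every stage is defined and multiplies $\zeta/u$ by $\theta$. At the end, $\zeta=\theta^J\rho_0u<\mu\alpha u$. Hence $r=0$ and $v<0$, that is, $s_\pm>1$.

It remains to make the map smooth and check the Lipschitz condition. Replace $q$ by a $C^\infty$ function with $0\le q''\le2$ that agrees with it outside a short interval $(0,\sigma)$. For small $\sigma$, this changes neither the values and derivatives at the finitely many nodes considered, nor anything on the support of $\bar\omega$.

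Regard $s_\pm$ as the coordinate $t$ in (7). The last three terms of $H_\pm$ in (12) are brakes, with norms at most $1/2$, $1$ and $8\mu$. On the support of $\bar\omega$, the last term contributes at least $\mu(1-\alpha)^2$ to (7). The second derivative of the correction in (14) is bounded by $\varepsilon$ times a constant depending only on $\mu$ and $\alpha$. Take $\varepsilon$ small enough at the outset that this bound is at most $\mu(1-\alpha)^2$.

Then $H_\pm-f(s_\pm)$ is a brake of norm at most $3/2+9\mu\le2$. We have constructed a $1/2$-problem with an iterate of norm greater than $1$.

*Step 5: Breakdown.* Shrink this problem and call it $G$ again. It has $h<1/2$ and an iterate $x_l$ with $\|x_l\|>1$. Choose $\phi\in X^*$ with $\|\phi\|\le1$ and $\phi(x_l)=1$. With the norm $\|x\|+|w|$, the map

$$(x,w)\mapsto\big(G(x),\ w-w\,\phi(x)\big)$$

is an $h$-problem, by the estimate (9). By assumption its run is defined, so its $l$th iterate has first component $x_l$, by (P2). But the derivative there annihilates $(0,1)$. This contradiction completes the proof. $\square$

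**Corollary 1.** *A Newton-type method has the Kantorovich property if and only if, for each $h\le1/2$, every $h$-problem has a defined run satisfying (8), and $t_k\to t_*$.*

**Proof.** The Kantorovich property implies (S), so Theorem 1 gives (8). Applied to $f_h$, the property gives $t_k\to t_*$. The converse is immediate from (8). $\square$

## 4. Order of Convergence

We say that a method has *order at least $p$* if

$$t_*-t_1=O(h^p)\qquad\text{as }h\to0.\tag{15}$$

Every method of local order $p$ in the usual one-step sense satisfies (15). Indeed, the substitution $s=(1-t)/\sqrt{1-2h}$ turns $f_h(t)=0$ into $s^2=1$, with initial error asymptotic to $h$.

**Corollary 2.** *Let a Newton-type method have the Kantorovich property and order at least $p$. Suppose that $G(x_*)=0$, that $G'(x_*)$ is invertible, and that $G'$ is Lipschitz continuous near $x_*$. Then $\|x_1-x_*\|=O(\|x_0-x_*\|^p)$ as $x_0\to x_*$.*

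**Proof.** For $x_0$ near $x_*$, Hypotheses 1–3 hold on a ball about $x_*$, with a fixed large $L$ and $\eta=O(\|x_0-x_*\|)$. Apply (8) and (15). $\square$

**Theorem 2.** *Consider Newton-type methods with at most $m\ge1$ evaluations of $G$ and $d\ge1$ evaluations of $G'$ per iteration.*

*(i) If such a method satisfies (S) and has order at least $p>P(m,d)$, then it fails to solve some smooth $h$-problem with $h<1/2$.*

*(ii) The maximal order of those with the Kantorovich property is exactly $P(m,d)$.*

**Proof.** (i) Assume that the method solves all smooth problems with $h<1/2$. We show that $p\le P(m,d)$.

Consider only the nodes $\xi_0,\dots,\xi_M$, where $\xi_M=x_1$. For fixed $h<1/2$, call an index $i$ *good* if $\xi_i$ is majorized in every smooth $h$-problem, and *bad* otherwise. The index $M$ is good by Theorem 1. All nodes up to and including the first $G$-node lie at $0$, so their indices are good. Let $h\to0$ along a sequence for which the set of good indices is fixed. Constants below do not depend on $h$.

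For each bad index, choose a smooth $h$-problem in which that node is not majorized. Form the product of these problems with $y\mapsto y-h$ and $t\mapsto f_h(t)$, using the maximum norm. An *extension* is a smooth $h$-problem obtained from this product by successively adjoining coordinates $w$ and components $w-\psi$, again with the maximum norm. Here $\psi$ depends on the earlier coordinates.

Write the space of an extension $F$ as $Z=X\times\mathbb R$, with $t$ last. Let $z_*$ be its zero and $z_i$ its nodes. By (P2), $z_i\in D$ exactly when $i$ is good. For such $i$,

$$\|z_i-z_*\|\le e_i:=t_*-\tau_i.\tag{16}$$

*Step 1: A positive quadrature formula.* Let $\psi\in\mathcal S$. The $w$-coordinate of the $i$th node for $(F(z),w-\psi(z))$ has the form

$$\Lambda_i\psi=\sum_{G\text{-nodes }j<i}\alpha_{ij}\,\psi(z_j)+\sum_{G'\text{-nodes }j<i}\psi'(z_j)\,v_{ij}.\tag{17}$$

The numbers $\alpha_{ij}$ depend only on the method, and the vectors $v_{ij}$ do not depend on $\psi$. This follows by induction on the instructions, together with the statement that every operator has the form

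$$(z,w)\mapsto\Big(Bz,\ \gamma w+\sum_j\psi'(z_j)C_jz\Big).$$

Here $j$ runs over $G'$-nodes, $B$ and $C_j$ do not depend on $\psi$, and $\gamma I$ is the corresponding operator for a linear problem.

For good $i$ and every brake $K$, we claim that

$$0\le\Lambda_iK\le K(z_*).\tag{18}$$

By homogeneity we may assume that $|K|\le2$. Adjoining a coordinate $s$ and the component $s-h-t^2/2+K(z)$ gives a smooth $h$-problem. With $w=t-s$, this component equals $f_h(t)-(w-K(z))$. By (P1), the $i$th node has $s=\tau_i-\Lambda_iK$, while the zero has $s=t_*-K(z_*)$. The two inequalities in (6) now give (18).

Apply Lemma 3 to the bad nodes. For small $\beta\in\mathcal S_W$, the brakes $K$ and $K+\beta$ vanish at $z_*$. By (18), $\Lambda_i$ vanishes on $\mathcal S_W$ for good $i$. Apply this to $\chi\psi$, where $\chi$ is a cut-off supported in $W$ and equal to $1$ near the bad nodes. It follows that **for good $i$, the terms with bad $j$ may be omitted from (17).**

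*Step 2: A chain of extensions.* Each $\tau_j$ is a rational function of $h$, whereas $t_*$ is analytic at $0$ and not rational. For good $j$, therefore, $e_j\asymp h^{\nu_j}$ with an integer $\nu_j$. In particular, $\nu_0=1$.

Let $j_1<\dots<j_r$ be the indices of the good $G$-nodes, so $r\le m$, and put $j_{r+1}=M$. Define

$$a_1=1,\qquad a_{l+1}=a_l+b_l,\tag{19}$$

where $b_l$ is the largest $\nu_j\le a_l$ among the good $G'$-nodes. We prove by induction on $l=1,\dots,r+1$ that some extension has a coordinate $y$, other than $t$, with

$$y(z_*)\asymp h^{a_l},\qquad y(z_j)=O(h^{a_l+1})\quad\text{for all good }j\le j_l.\tag{20}$$

For $l=1$, use the factor $y-h$.

Assume (20) for some $l\le r$, and write $a=a_l$, $b=b_l$. Call a good node *near* if $\nu_j>a$, and *far* otherwise. By (16) and (20), the good nodes with $j\le j_l$ are far. Fix a good $i\le j_{l+1}$. Every good $G$-node with $j<i$ has $j\le j_l$, and so is far. Let $V$ be the sum of the $v_{ij}$ over the near $G'$-nodes with $j<i$.

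Let $\ell$ be either of the functionals $t\pm y/2$. By (16), each good node satisfies

$$\tfrac12e_j\le\ell(z_*)-\ell(z_j)\le\tfrac32e_j.$$

For a suitable constant $A>0$ and small $h$, this difference is at most $Ah^{a+1}$ at near nodes. At far nodes, which include the origin, it is at least $3Ah^{a+1}$.

Choose a smooth convex $g$ with $g=0$ to the left of $\ell(z_*)-2Ah^{a+1}$ and $g'=1$ to the right of $\ell(z_*)-Ah^{a+1}$. Then $g\circ\ell$ is a brake and $\Lambda_i(g\circ\ell)=\ell(V)$. By (18), $0\le\ell(V)\le2Ah^{a+1}$. Subtracting the results for the two signs gives

$$y(V)=O(h^{a+1}).\tag{21}$$

By the choice of $b$, the far $G'$-nodes satisfy $e_j\ge2\sigma h^b$ for some constant $\sigma>0$. At $z_*$ and the near nodes, $(t_*-t)/h^b\to0$ and $|y|/h^b\le A'$ for some constant $A'$. Fix $\chi\in C_c^\infty((-\sigma,\sigma)\times\mathbb R)$ equal to $1$ in a neighborhood of $\{0\}\times[-A',A']$, and put

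$$\psi=\kappa\,h^b\,y\;\chi\Big(\frac{t_*-t}{h^b},\frac{y}{h^b}\Big).$$

For a small constant $\kappa>0$, we have $\|\psi''\|\le1$ independently of $h$. Moreover:

- $\psi$ vanishes in a neighborhood of each far $G'$-node, including the origin;
- $\psi=\kappa h^by$ in a neighborhood of $z_*$ and of each near node;
- $\psi(z_j)=O(h^{a+b+1})$ at the good $G$-nodes with $j<i$, by (20).

Now (17) and (21) give

$$\psi(z_*)\asymp h^{a+b},\qquad\Lambda_i\psi=O(h^{a+b+1})+\kappa h^by(V)=O(h^{a+b+1}).$$

The function $\psi$ does not depend on $i$. Hence the new coordinate of the extension $(F,w-\psi)$ satisfies (20) for $l+1$.

*Step 3: Counting.* For $l=r+1$, (16) and (20) show that $t_*-t_1=e_M$ is at least a positive multiple of $h^{a_{r+1}}$. Thus $p\le a_{r+1}$.

The numbers $b_l$ are nondecreasing and take at most $d$ values. Since $b_l\le a_l$, a block of $m_i$ consecutive equal values multiplies $a_l$ in (19) by at most $m_i+1$. The lengths of the blocks add up to $r\le m$. Therefore $a_{r+1}\le P(m,d)$, which proves (i).

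(ii) The upper bound follows from (i), since the Kantorovich property implies (S).

For attainment, take numbers $m_i$ that realize (3). For each $m_i>0$ in turn, evaluate $G'$ at the current point $w$ and make $m_i$ steps $x_+=x-G'(w)^{-1}G(x)$. Such a cycle has order $m_i+1$ [4,5], so the composition has order $P(m,d)$.

We recall the classical convergence argument. Suppose that $0\le s\le t<t_*$ and

$$\|w\|\le s,\qquad\|x-w\|\le t-s,\qquad\|G(x)\|\le-f_h(t).$$

These inequalities hold at the start, with $s=t=0$. Put $\Delta=-f_h(t)/(1-s)$. This is at most the Newton step for $f_h$, so $t<t+\Delta<t_*$. Banach's lemma gives $\|x_+-x\|\le\Delta$, and

$$\|G(x_+)\|\le(t-s)\Delta+\tfrac12\Delta^2=-f_h(t+\Delta).$$

The inequalities thus persist, including when $(w,s)$ is replaced by the current $(x,t)$. Since $\Delta\ge-f_h(t)$, the scalar sequence increases to $t_*$. The iterates are therefore defined and converge to $x_*$. $\square$

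## 5. Numerical Example

By Theorem 1, one iteration on one equation can be enough to disprove the Kantorovich property. Take Method (2), $X=\Omega=\mathbb R$, $h=0.1$ and

$$G(x)=x-h-\int_0^x\min\{s,\,h-s\}\,ds.$$

This is an $h$-problem with $G'(0)=G'(h)=1$. From $x_0=0$, the first two substeps of (2) both give $h$. Hence

$$x_1=h+\tfrac14h^2=0.1025,\qquad x_*=h+\sqrt{1+h^2/2}-1=0.10249688\ldots$$

For $f_h$, the same method gives $t_1=343/3249$, while $t_*=1-\sqrt{0.8}$. Thus

$$|x_1-x_*|\approx3.12\times10^{-6}>1.86\times10^{-6}\approx t_*-t_1.$$

Method (2) satisfies (S), as Table 1 shows. By Theorem 1, it fails on some problem with $L\eta<1/2$. When the two Lipschitz constants of [13] are equal, no refinement of the analysis there can reach Kantorovich's criterion in all Banach spaces.

Table 1 also verifies (S) for several other methods. The first two attain the bound (3). By Theorem 2, each of the last five fails on some smooth finite-dimensional problem with $L\eta<1/2$.

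**Table 1.** Orders, the barrier (3), and the first iteration for $f_{1/2}$.

| Method | $m$ | $d$ | Order | $P(m,d)$ | Nodes | $t_1$ |
|---|---|---|---|---|---|---|
| Newton | 1 | 1 | 2 | 2 | $0$ | $1/2$ |
| Traub [4] | 2 | 1 | 3 | 3 | $0,\ 1/2$ | $5/8$ |
| Trapezoidal [8] | 1 | 2 | 3 | 2 | $0,\ 1/2$ | $2/3$ |
| Midpoint [9] | 1 | 2 | 3 | 2 | $0,\ 1/4$ | $2/3$ |
| Jarratt [10] | 1 | 2 | 4 | 2 | $0,\ 1/3$ | $3/4$ |
| Method (2) [12] | 2 | 2 | 5 | 4 | $0,\ 1/2,\ 2/3$ | $7/9$ |
| Newton–Jarratt [11] | 2 | 2 | 6 | 4 | $0,\ 1/3,\ 3/4$ | $13/16$ |

## 6. Conclusions

For the methods of Definition 1, convergence under Kantorovich's hypotheses in all Banach spaces forces majorization by the method's own scalar sequence. It also limits the order to $P(m,d)$, which frozen Newton steps already achieve. Any higher order requires a stronger convergence hypothesis.

The proofs do not estimate how far below $1/2$ the convergence threshold of a given method lies. The norms they construct are not Euclidean, so they say nothing about a theorem restricted to Hilbert spaces. Methods that use norms, divided differences, higher derivatives or memory lie outside Definition 1.

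## References

1. Kantorovich, L.V.; Akilov, G.P. *Functional Analysis*; Pergamon Press: Oxford, UK, 1982.
2. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
3. Ferreira, O.P.; Svaiter, B.F. Kantorovich's theorem on Newton's method. *arXiv* **2012**, arXiv:1209.5704.
4. Traub, J.F. *Iterative Methods for the Solution of Equations*; Prentice-Hall: Englewood Cliffs, NJ, USA, 1964.
5. Shamanskii, V.E. A modification of Newton's method. *Ukr. Math. J.* **1967**, *19*, 118–122.
6. Potra, F.A.; Pták, V. *Nondiscrete Induction and Iterative Processes*; Pitman: Boston, MA, USA, 1984.
7. Ling, Y.; Liang, J. Semilocal convergence analysis for two-step Newton method under generalized Lipschitz conditions in Banach spaces. *arXiv* **2018**, arXiv:1810.12533.
8. Weerakoon, S.; Fernando, T.G.I. A variant of Newton's method with accelerated third-order convergence. *Appl. Math. Lett.* **2000**, *13*, 87–93.
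9. Frontini, M.; Sormani, E. Third-order methods from quadrature formulae for solving systems of nonlinear equations. *Appl. Math. Comput.* **2004**, *149*, 771–782.
10. Jarratt, P. Some fourth order multipoint iterative methods for solving equations. *Math. Comp.* **1966**, *20*, 434–437.
11. Cordero, A.; Hueso, J.L.; Martínez, E.; Torregrosa, J.R. A modified Newton–Jarratt's composition. *Numer. Algorithms* **2010**, *55*, 87–99.
12. Cordero, A.; Hueso, J.L.; Martínez, E.; Torregrosa, J.R. Increasing the convergence order of an iterative method for nonlinear systems. *Appl. Math. Lett.* **2012**, *25*, 2369–2374.
13. Argyros, C.I.; Argyros, I.K.; Shakhno, S.; Yarmola, H. On the semi-local convergence of a fifth-order convergent method for solving equations. *Foundations* **2022**, *2*, 140–150.
14. Gragg, W.B.; Tapia, R.A. Optimal error bounds for the Newton–Kantorovich theorem. *SIAM J. Numer. Anal.* **1974**, *11*, 10–13.
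15. Kung, H.T.; Traub, J.F. Optimal order of one-point and multipoint iteration. *J. ACM* **1974**, *21*, 643–651.
16. Colbrook, M.J. Adversarial Wronskians: A proof of the Kung–Traub conjecture. *arXiv* **2026**, arXiv:2610.40660.
17. Castro Marín, R.A. Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. *arXiv* **2026**, arXiv:2611.08801.
18. Spijker, M.N. On the relation between stability and contractivity. *BIT* **1984**, *24*, 656–666.
19. Kraaijevanger, J.F.B.M. Contractivity of Runge–Kutta methods. *BIT* **1991**, *31*, 482–528.
20. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: Chichester, UK, 1983.
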